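# Ordering Things with Few Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Schapire and Singer order a set of instances so as to agree as well as possible with a weighted combination of ranking experts, each of which may leave some instances unranked. Their proof that this is NP-hard uses an unbounded number of experts. We ask which fixed panels of experts make the problem hard, and give a complete answer. For any fixed weights and any fixed pattern of overlap among the experts, either an optimal order can always be obtained by copying the lists of certain "dictators," or the problem is NP-complete. In particular, it is NP-complete for two experts, whatever their positive weights. The recent theorem that Kemeny aggregation is hard for three complete rankings is another special case. For two equally weighted experts, we show that the problem is equivalent to fitting a staircase to points in the plane. We solve it in time $2^{O(\sqrt{\ell}\log \ell)}$ times a polynomial, where $\ell$ is the number of instances ranked by only one expert. Under the Exponential Time Hypothesis, the exponent is optimal up to the logarithm.

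## 1. Introduction

A metasearch system usually combines a handful of search engines, and no two of them index the same pages. Cohen, Schapire and Singer (1999) describe two ways to treat a page that an engine does not return. It can be placed below everything the engine returned, or it can be marked with a symbol $\perp$, meaning that the engine has no opinion about it. In either case the engines are given weights, and the system seeks the total order that best agrees with their weighted preferences.

Consider the smallest case, with two engines. Under the first convention the problem is trivial: follow an engine of largest weight and let the other break ties. Under the second, cycles appear. The lists $(c,a,c')$ and $(c',b,c)$ ask, without opposition, for $c$ above $a$, $a$ above $c'$, $c'$ above $b$, and $b$ above $c$. One might still expect an efficient algorithm, since two lists are easy to combine when they have all their pages in common and also when they have none.

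We show that the problem is NP-complete. Equivalently, it is NP-hard to find the fewest adjacent swaps that make two lists agree on the items they share. For complete lists, hardness begins at three experts, as Peters (2026) and Madarasi (2026) recently proved.

We then treat every fixed panel. A panel is described by its weights and by the sets of experts that may rank an instance together. Call an expert a dictator for such a set if it holds at least half of the set's weight and must rank everything that any member of the set ranks. If every set has a dictator, the other experts can be ignored. In every other case the problem is NP-complete. A similar classification holds when experts may declare ties.

All of the hardness results come from one auxiliary problem, introduced in Sec. 3. Sec. 4 treats two equal experts and gives nearly matching upper and lower bounds on the running time. Sec. 5 proves the classification. Earlier work is discussed in Sec. 6.

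## 2. Preliminaries

Let $X$ be a set of $n$ instances. Expert $i\in\{1,\dots,N\}$ supplies a function $f_i:X\to\mathbb R\cup\{\perp\}$. Put $R_i(u,v)=1$ if $f_i(u)>f_i(v)$, put $R_i(u,v)=0$ if $f_i(u)<f_i(v)$, and put $R_i(u,v)=\frac12$ if the values are equal or either is $\perp$. Until Sec. 5.3 there are no ties among ranked instances, so each expert supplies a *list* of part of $X$.

The experts have positive rational weights $w_i$, which we scale to be integers. We write $w(T)$ for the total weight of a set $T$ of experts. Let $\mathrm{PREF}=\sum_i w_iR_i$. The goal is a total order $\rho$ maximizing $\mathrm{AGREE}(\rho,\mathrm{PREF})$, the sum of $\mathrm{PREF}(u,v)$ over pairs with $u$ before $v$ in $\rho$. Define the *margin* $M(u,v)=\mathrm{PREF}(u,v)-\mathrm{PREF}(v,u)$ and

$$\mathrm{COST}(\rho)=\sum_{u\text{ before }v\text{ in }\rho}\max\{M(v,u),0\}.$$

The sum of AGREE and COST does not depend on $\rho$, so we minimize COST.

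The *type* of an instance is the set of experts that rank it. A *pattern* $\mathcal T$ is a family of nonempty sets of experts. For fixed $\mathbf w$ and $\mathcal T$, we study the following problem, which is in NP.

**ORDER$(\mathbf w,\mathcal T)$**

*Input:* Lists in which every instance has a type in $\mathcal T$, and a number $\kappa$.

*Question:* Is there a total order $\rho$ with $\mathrm{COST}(\rho)\le\kappa$?

A *block of mass $\mu$* is a set of $\mu$ instances of one type that appear consecutively, and in the same order, in every list containing them. Some optimal order keeps every block together and in order (Conitzer, 2006). To see this, move all members of a block to the position of the member that pays least against the instances outside the block, and repeat for each block. We may therefore treat blocks as single instances, multiplying the cost of each pair by the two masses.

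We write $\tau(G)$ for the size of a smallest vertex cover of a graph $G$. The Exponential Time Hypothesis (ETH) implies that $\tau(G)$ cannot be computed in time $2^{o(s)}$, where $s$ is the number of vertices plus edges (Impagliazzo, Paturi, & Zane, 2001).

## 3. Peaks and Valleys

A *landscape* consists of integer *peaks* $P_1,\dots,P_m$ and *valleys* $V_1,\dots,V_m$, positive integers $\delta,\delta'$, and two multisets $\mathcal U,\mathcal L$ of intervals of $\{1,\dots,m\}$. The value of $z\in\{0,1\}^m$ is

$$\mathrm{VAL}(z)=\sum_{I\in\mathcal U}\max_{j\in I}\,(P_j+\delta z_j)\;-\;\sum_{I\in\mathcal L}\min_{j\in I}\,(V_j+\delta' z_j).\tag{1}$$

High peaks and low valleys are rewarded, but raising a peak also raises the valley after it. We call the numbers $P_j-V_j$ the *drops* and the numbers $P_{j+1}-V_j$ the *climbs*. Their total is the *length* of the landscape.

We will encode vertex covers in short landscapes. The $k\times k$ *triangular grid* is the square grid with the extra edges from $(r,c)$ to $(r+1,c+1)$. The first lemma is routine.

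**Lemma 1** *Vertex cover on graphs with $s$ vertices and edges reduces in polynomial time to vertex cover on subgraphs of the $k\times k$ triangular grid, with $k=O(s)$.*

**Proof:** We use two operations. The first replaces a vertex by a three-vertex path and divides its edges between the two ends. This raises $\tau$ by exactly one, and subdividing an edge twice is a special case. The second replaces a crossing in a drawing by the fixed planar gadget of Garey, Johnson and Stockmeyer (1976), which raises $\tau$ by a fixed constant.

Use the first operation to make all degrees at most three. Draw the graph in an $O(s)\times O(s)$ square grid, with the vertices on one row and a private row for each edge, so that edges meet only at common ends or at right-angle crossings. Replace each crossing by the gadget. By the first operation the gadget may be assumed to have degrees at most three, so it can be drawn with grid paths in a box of constant size. Refining the grid by a constant factor makes room for these boxes.

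Every edge is now a grid path. If its length is even, replace one step, away from the other paths, by the other two sides of a grid triangle. The resulting subgraph subdivides every edge an even number of times. All changes in $\tau$ are known. $\square$

**Lemma 2** *Fix integers $\delta,\delta'\ge 6$ and $g\ge1$. Given a subgraph $G$ of the $k\times k$ triangular grid, one can construct in polynomial time a landscape and an integer $Z$ such that*

$$\max_z \mathrm{VAL}(z)=Z-\delta\delta'\,\tau(G).$$

*All drops and climbs are at least $g$, and the length, $|\mathcal U|$ and $|\mathcal L|$ are $O(k^2)$.*

**Proof:** List the grid vertices row by row, alternating the direction of the rows. Follow each vertex $v$ immediately by a new symbol $v'$. This gives $m=2k^2$ positions. Join them by *arcs* as follows:

- an upper arc $vv'$ for every vertex $v$;
- an upper arc $uv$ for every grid edge within a row, or between rows $r$ and $r+1$ with $r$ odd;
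- a lower arc $u'v'$ for every grid edge between rows $r$ and $r+1$ with $r$ even.

Consecutive rows run in opposite directions, so the arcs between them are nested. Hence no two upper arcs cross, and no two lower arcs cross. At most five arcs end at any position.

Let $\mathrm{up}(j)$ and $\mathrm{low}(j)$ count the upper and lower arcs that have $j$ strictly inside. Set $V_j=\mathrm{low}(j)$ and $P_j=H-\mathrm{up}(j)$, where $H$ is the least integer making all drops and climbs at least $g$.

Consider a position at the $c$-th listed vertex of a row. It lies inside $2(k-c)+O(1)$ arcs from the previous row and $2c+O(1)$ arcs to the next row, when those rows exist. Thus $\mathrm{up}(j)+\mathrm{low}(j)$ is $2k+O(1)$ outside the first and last rows, and is at most $2k+O(1)$ everywhere. Also $\mathrm{up}(j+1)=\mathrm{up}(j)+O(1)$. It follows that $H\le 2k+O(1)$, and that drops and climbs are $O(k)$ in the two outer rows and $O(1)$ elsewhere. The length is therefore $O(k^2)$.

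Next we attach clauses to arcs. An upper arc with ends $i,i'$ gets the clause $z_i\vee z_{i'}$ if it has the form $vv'$ or comes from an edge of $G$. A lower arc gets the clause $\neg z_i\vee\neg z_{i'}$ if it comes from an edge of $G$. If $\mathrm{viol}(z)$ is the number of violated clauses, then

$$\mathrm{viol}(z)+\sum_v z_v\ \ge\ \tau(G),\tag{2}$$

where the sum is over unprimed positions. Indeed, select each $v$ for which $z_v=1$ or the clause of $vv'$ is violated. An edge $uv$ left uncovered has $z_u=z_v=0$ and $z_{u'}=z_{v'}=1$, so its own clause is violated and pays for one endpoint. Conversely, the indicator of a minimum cover, with $z_{v'}=1-z_v$, gives equality in (2) and violates no clause.

For each clause, put $\delta\delta'$ copies of the interval spanned by its arc into $\mathcal U$ or $\mathcal L$, according to whether the arc is upper or lower. Consider an upper arc spanning $I$, with its ends named so that $P_i\ge P_{i'}$. Any upper arc that has one of these ends strictly inside contains all of $I$. Therefore $P_i-P_{i'}\le5$, and every interior $j\in I$ has $P_j\le P_{i'}-1$. Since $\delta\ge6$,

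$$\max_{j\in I}(P_j+\delta z_j)=P_{i'}+\delta+(P_i-P_{i'})z_i$$

when $z_i\vee z_{i'}$ holds. When the clause fails, the left side is smaller than the right by at least one, whatever the interior variables are. The same argument applies to lower arcs, because

$$-\min_{j\in I}(V_j+\delta'z_j)=-\delta'+\max_{j\in I}\bigl(-V_j+\delta'(1-z_j)\bigr).$$

So the intervals chosen so far contribute at most an affine function of $z$ minus $\delta\delta'\,\mathrm{viol}(z)$, with equality when $\mathrm{viol}(z)=0$. The coefficients of the variables in this affine function are bounded multiples of $\delta\delta'$.

A singleton $\{j\}$ contributes a constant plus $\delta z_j$ when put in $\mathcal U$, and a constant minus $\delta' z_j$ when put in $\mathcal L$. With $O(1)$ singletons per position, we change the coefficient of each $z_v$ to $-\delta\delta'$ and that of each $z_{v'}$ to zero. Then, for a computable $Z$,

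$$\mathrm{VAL}(z)\le Z-\delta\delta'\Bigl(\mathrm{viol}(z)+\sum_v z_v\Bigr),$$

with equality when $\mathrm{viol}(z)=0$. The lemma follows from (2). $\square$

## 4. Ordering Instances with Two Equal Experts

In this section there are two lists, $L_1$ and $L_2$, each of weight one. Let $A$ be the set of instances only in $L_1$, let $B$ be those only in $L_2$, and let $C$ be those in both. Put $\ell=|A|+|B|$.

### 4.1 Orderings as Staircases

Represent $c\in C$ by the point $(x(c),y(c))$, where $x(c)$ counts the members of $A$ before $c$ in $L_1$ and $y(c)$ counts the members of $B$ before $c$ in $L_2$. Every multiset of lattice points in $[0,|A|]\times[0,|B|]$ arises in this way.

A *staircase* $\Gamma$ is a path of unit steps, right or up, from $(0,0)$ to $(|A|,|B|)$. Let $\mathrm{dist}(c,\Gamma)$ be the rectilinear distance from $c$ to the nearest vertex of $\Gamma$.

**Theorem 3** *For two equally weighted lists,*

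$$\min_\rho \mathrm{COST}(\rho)=\min_\Gamma\sum_{c\in C}\mathrm{dist}(c,\Gamma).$$

*This remains true if COST counts only the pairs that meet $C$.*

**Proof:** Read an order $\rho$ from first to last, stepping right at each member of $A$ and up at each member of $B$. This traces a staircase. If $c$ is read at the vertex $(x',y')$, then it is misordered against at least $|x(c)-x'|$ members of $A$ and $|y(c)-y'|$ members of $B$. This proves one inequality.

Conversely, given $\Gamma$, keep $A$ and $B$ in their list orders and interleave them as $\Gamma$ prescribes. Insert each $c$ at the first of its nearest vertices, and use $L_1$ to order instances inserted at the same vertex. The pairs between $C$ and $A\cup B$ cost exactly $\sum_c\mathrm{dist}(c,\Gamma)$. Pairs within $A\cup B$ cost nothing.

A pair within $C$ has nonzero margin only if both lists agree on it, say with $c$ before $c'$. Then $x(c)\le x(c')$ and $y(c)\le y(c')$, so the distance to $c$ minus the distance to $c'$ is nondecreasing along $\Gamma$. Suppose $c'$ were inserted at an earlier vertex than $c$. From that vertex to the vertex of $c$, the distance to $c$ would strictly decrease and the distance to $c'$ would not decrease, a contradiction. So these pairs also cost nothing. $\square$

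### 4.2 Merging Two Lists is Hard

**Theorem 4** *The ordering problem for two equally weighted lists is NP-complete. Under ETH, it cannot be solved in time $2^{o(\sqrt\ell)}n^{O(1)}$.*

**Proof:** Take the landscape of Lemma 2 with $\delta=\delta'=6$ and $g=2\delta$. Define points

$$\alpha_1=(0,0),\qquad \beta_j=\alpha_j+(P_j-V_j,\ \delta),\qquad \alpha_{j+1}=\beta_j+(0,\ P_{j+1}-V_j-\delta).$$

Staircases will run from $\alpha_1$ to $\beta_m$, so $\ell=O(k^2)$. Give the point $(x,y)$ the *height* $\phi(x,y)=P_1+y-x$. Then $\phi(\alpha_j)=P_j$ and $\phi(\beta_j)=V_j+\delta$.

The set $C$ contains one *probe* for each interval. For $[i,i']\in\mathcal U$ the probe is $(x(\alpha_i),y(\beta_{i'}))$, and for $[i,i']\in\mathcal L$ it is $(x(\beta_{i'}),y(\alpha_i))$. In addition, $C$ contains $\ell(|\mathcal U|+|\mathcal L|)+1$ copies of every $\alpha_j$ and $\beta_j$. A probe costs at most $\ell$, so an optimal staircase passes through all the $\alpha_j$ and $\beta_j$. We consider only such staircases.

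For a probe $p$ of the interval $[i,i']$, vertices before $\alpha_i$ are farther away than $\alpha_i$, and vertices after $\beta_{i'}$ are farther away than $\beta_{i'}$. A vertex $v$ between them has distance $\phi(p)-\phi(v)$ if the interval is in $\mathcal U$, and $\phi(v)-\phi(p)$ if it is in $\mathcal L$. So only the largest and smallest heights matter. Heights are monotone on the vertical segments from $\beta_j$ to $\alpha_{j+1}$, so it suffices to examine the parts $\Gamma_j$ from $\alpha_j$ to $\beta_j$.

Write the largest height on $\Gamma_j$ as $P_j+\delta z_j$, where $z_j\in[0,1]$. It is attained at a vertex $\alpha_j+(s,t)$ with $t-s=\delta z_j$, so $s\le\delta$ and $t\ge\delta z_j$. Earlier vertices of $\Gamma_j$ have height at least $P_j-\delta\ge V_j+\delta$. Later ones have height at least $V_j+t$. Hence the smallest height on $\Gamma_j$ is at least $V_j+\delta z_j$. Equality holds for the path that goes right and then up ($z_j=0$), and for the path that goes up and then right ($z_j=1$).

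The total distance is therefore at least $D-\mathrm{VAL}(z)$, where $D$ is the signed sum of the heights of the probes, and equality can be attained for every $z\in\{0,1\}^m$. The function (1) is convex on $[0,1]^m$, so it has a maximum at such a point. By Theorem 3, the optimal cost is $D-Z+36\,\tau(G)$. Both claims now follow from Lemma 1. $\square$

Two lists that agree on $C$ have a common extension $\rho$. The number of adjacent swaps needed to turn $L_1$ and $L_2$ into restrictions of $\rho$ is $\mathrm{COST}(\rho)$ plus the number of pairs on which the lists conflict. This gives the formulation in terms of swaps stated in Sec. 1.

### 4.3 An Algorithm that Nearly Matches the Lower Bound

**Theorem 5** *An optimal order for two equally weighted lists can be found in time $2^{O(\sqrt\ell\log\ell)}n^{O(1)}$.*

**Proof:** Assume $\ell\ge2$. Let $h(t)$ be the value of $y-x$ after $t$ steps of a staircase. Staircases correspond exactly to walks with steps $\pm1$ from $h(0)=0$ to $h(\ell)=|B|-|A|$. For $c\in C$, put $t_c=x(c)+y(c)$ and $h_c=y(c)-x(c)$. Then

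$$\mathrm{dist}(c,\Gamma)=\min_t\max\{|t-t_c|,\ |h(t)-h_c|\}.$$

For an integer $d\ge0$, this exceeds $d$ exactly when the walk avoids $[h_c-d,h_c+d]$ at all times $t\in[0,\ell]$ with $|t-t_c|\le d$. The walk cannot jump over this range, so it must stay below it throughout or above it throughout.

Summing over $d=0,\dots,\ell$ and over $c$, we write the total distance as a sum of $O(n\ell)$ *penalties*. Each penalty specifies a time interval, a half-integer *level*, and a side. It equals one if the walk stays on that side of the level throughout the interval, and zero otherwise.

Let $r=\lceil\sqrt\ell\,\rceil$, and partition the levels into $r$ residue classes modulo $r$. Each step crosses one level, so an optimal walk crosses the levels of some class at most $\sqrt\ell$ times. Call those levels *fences*. They cut the integers into *bands* of $r$ consecutive heights. We enumerate the class, together with the times and directions of all fence crossings. There are $\ell^{O(\sqrt\ell)}$ choices, and each determines the band containing $h(t)$ for every $t$.

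Fix one choice. A step across a fence has both its heights determined, and every other step lies within one band. So the parts of the walk in different bands can be chosen independently. A penalty whose level is a fence is already determined. A penalty whose level is inside a band depends only on the part of the walk in that band, because at all other times we know which side of the level the walk is on. The optimization thus separates into one problem per band.

For one band, use dynamic programming over $t=0,\dots,\ell$. The state records the current height, if it is in the band. For each of the $r-1$ levels inside the band, it also records the last time, if any, that the walk was above the level and the last time it was below. This determines each penalty at the end of its interval. There are at most $(r+1)(\ell+2)^{2r}$ states, and $O(\ell)$ relevant bands. We keep the best feasible choice and convert its staircase into an order by Theorem 3. $\square$

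## 5. Ordering Instances with Any Fixed Panel

### 5.1 Two Sources of Hardness

Some panels can imitate two equal experts.

**Lemma 6** *Suppose $T\in\mathcal T$ is partitioned into sets $Q_1,Q_2$ of equal weight. Suppose also that $\mathcal T$ contains types $T_1\supseteq Q_1$ and $T_2\supseteq Q_2$ such that each of $T_1\cap Q_2$ and $T_2\cap Q_1$ splits into two possibly empty halves of equal weight. Then ORDER$(\mathbf w,\mathcal T)$ is NP-hard.*

**Proof:** Take two lists as in Sec. 4, with optimal cost OPT. Let $W$ be the total weight of the panel, and give every member of $C$ mass $K=W\ell^2+1$. Give $A$, $B$ and $C$ the types $T_1$, $T_2$ and $T$.

The experts in $Q_1$ report $L_1$. Those in $T_2\cap Q_1$ must also rank $B$, so one half of them put $B$ at the top and the other half put it at the bottom. The experts in $Q_2$ treat $L_2$ and $A$ in the same way. Experts outside $T$ order their instances arbitrarily.

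Every pair meeting $C$ now has $w(Q_1)$ times its original margin. The remaining pairs cost less than $K$ in total. By Theorem 3, the new optimum is $Kw(Q_1)\,\mathrm{OPT}$ plus a number in $[0,K)$. $\square$

The second construction is for panels in which one group of experts can be outvoted.

**Lemma 7** *Suppose $T,T'\in\mathcal T$, possibly equal, and $T\cap T'$ is partitioned into sets $Q,E^+,E^-$, the last two possibly empty, with*

$$|w(E^+)-w(E^-)|<w(Q)<w(T)/2.$$

*Then ORDER$(\mathbf w,\mathcal T)$ is NP-hard.*

**Proof:** Put $q=w(Q)$ and $e=w(E^+)-w(E^-)$. The numbers

$$q^+=q+e,\qquad q^-=q-e,\qquad \lambda=w(T)-2q$$

are positive integers. Take the landscape of Lemma 2 with $\delta=6q^+$, $\delta'=6q^-$ and $g=12q+1$. Define

$$\mu_j=\frac{P_j-V_j}{2q\lambda},\qquad \nu_j=\frac{P_{j+1}-V_j}{2q},$$

so that $\lambda\mu_j>6$ and $\nu_j>6$.

We first build a *skeleton* from the following blocks. The spacers $s_j^\pm$ are present only for $j<m$. The masses will be scaled to integers at the end.

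| Block | $a_j$ | $a_j'$ | $b_j$ | $s_j^+$ | $s_j^-$ |
|---|---|---|---|---|---|
| Type | $T$ | $T$ | $T'$ | $T'$ | $T'$ |
| Sign | neutral | neutral | positive | positive | negative |
| Mass | $q^-\mu_j$ | $q^+\mu_j$ | $6$ | $\nu_j-6$ | $\nu_j$ |

Consider the two sequences

$$\Pi=(a_1\,a_1'\,b_1)\ s_1^+\,s_1^-\ (a_2\,a_2'\,b_2)\ s_2^+\,s_2^-\cdots(a_m\,a_m'\,b_m),$$

$$\Pi'=(a_1'\,b_1\,a_1)\ s_1^+\,s_1^-\ (a_2'\,b_2\,a_2)\ s_2^+\,s_2^-\cdots(a_m'\,b_m\,a_m).$$

For each interval $[i,i']$ of the landscape, add a neutral *probe* of type $T$ and mass one. If the interval is in $\mathcal U$, insert the probe just before triple $i$ in $\Pi$ and just after triple $i'$ in $\Pi'$. If it is in $\mathcal L$, insert the probe just after triple $i'$ in $\Pi$ and just before triple $i$ in $\Pi'$. Probes in the same gap are ordered arbitrarily.

The experts in $Q$ report $\Pi'$. Every other expert reports $\Pi$, restricted to the blocks it ranks, with one change. Experts in $E^+$ move the positive blocks to the top and the negative blocks to the bottom, and experts in $E^-$ do the opposite. Blocks of one sign keep their relative order.

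If $v$ is neutral, then $M(u,v)=\pm q+e$ for positive $u$ and $M(u,v)=\pm q-e$ for negative $u$. The term is $+q$ exactly when $u$ precedes $v$ in $\Pi'$.

*Optimal orders of the skeleton.* Two skeleton blocks that are not in a common triple have positive margin in the direction of $\Pi'$. If they have the same sign, the experts who compare them are unanimous. Otherwise the margin is at least $q-|e|$.

Within a triple there is a cycle:

$$M(a_j,a_j')=\lambda,\qquad M(a_j',b_j)=q^-,\qquad M(b_j,a_j)=q^+.$$

Violating the second or third of these costs $6q^+q^-\mu_j$. Violating the first costs $\lambda q^+q^-\mu_j^2$, which is larger. So the optimal skeleton orders are exactly those that keep the triples and spacers in sequence and arrange each triple as $a_ja_j'b_j$ or $b_ja_ja_j'$. We encode these two arrangements by $z_j=0$ and $z_j=1$.

*Placing a probe.* Fix such an order, and a probe $p$ for $I=[i,i']$. The cost of $p$ against the skeleton is a constant minus the running sum

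$$\sum_{u\text{ before }p}\mathrm{mass}(u)\,M(u,p).$$

The terms are positive before triple $i$ and negative after triple $i'$, so the best position is in the stretch from triple $i$ through triple $i'$. The sum at the start of this stretch does not depend on $z$. Within the stretch, $M(u,p)$ is as follows.

| | $u$ neutral | $u$ positive | $u$ negative |
|---|---|---|---|
| $I\in\mathcal U$ | $-\lambda$ | $q^+$ | $q^-$ |
| $I\in\mathcal L$ | $\lambda$ | $-q^-$ | $-q^+$ |

For $I\in\mathcal U$, shift the running sum so that it starts the stretch at $P_i$. The blocks $a_j,a_j'$ together lower it by $P_j-V_j$. The blocks $b_j,s_j^+,s_j^-$ together raise it by $2q\nu_j=P_{j+1}-V_j$, of which $b_j$ contributes $\delta$. So the sum equals $P_j$ at the start of triple $j$, and it is monotone between triples. Since $P_j-V_j>\delta$, its maximum over triple $j$ is $P_j+\delta z_j$.

For $I\in\mathcal L$, start the sum at $-P_i$. The two totals just computed change sign, and $b_j$ contributes $-\delta'$. Since $P_j-V_j>\delta'$, the maximum over triple $j$ is $-V_j-\delta'z_j$.

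Thus the least total cost of all probes against the skeleton is $D-\mathrm{VAL}(z)$ for a computable constant $D$.

*Scaling.* Multiply all skeleton masses by $K$, a multiple of $2q\lambda$. An order of the blocks then costs $K^2c_2+Kc_1+c_0$, where the three terms come from pairs containing zero, one and two probes. The $c_i$ are nonnegative multiples of $(2q\lambda)^{-2}$, and are bounded by a polynomial in $k$ that does not depend on $K$.

For a sufficiently large polynomial $K$, an optimal order therefore minimizes $c_2$ first and $c_1$ second, and $c_0<K$. The optimum is

$$K^2\sum_j6q^+q^-\mu_j+K\bigl(D-Z+\delta\delta'\tau(G)\bigr)$$

plus a number in $[0,K)$. A single threshold $\kappa$ thus decides whether $G$ has a vertex cover of a given size. $\square$

### 5.2 Dictators are the Only Easy Case

An expert $i\in T$ is a *dictator* for $T\in\mathcal T$ if $w_i\ge w(T)/2$ and $i$ belongs to every type in $\mathcal T$ that meets $T$.

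**Theorem 8** *If every type in $\mathcal T$ has a dictator, then every input to ORDER$(\mathbf w,\mathcal T)$ has an order of cost zero, obtained by concatenating the lists of a fixed set of experts. Otherwise ORDER$(\mathbf w,\mathcal T)$ is NP-complete.*

**Proof:** Suppose every type has a dictator, and choose one, $i(T)$, for each $T$. We claim that types which meet have the same chosen dictator. Suppose instead that $T$ and $T'$ meet and that $i=i(T)$ differs from $i'=i(T')$. Both experts lie in both types. Then

$$2w_i\ge w(T)\ge w_i+w_{i'},\qquad 2w_{i'}\ge w(T')\ge w_i+w_{i'}.$$

These force $T=T'=\{i,i'\}$, contradicting $i(T)\ne i(T')$.

It follows that the lists of the chosen dictators partition $X$. Instances in different lists have disjoint types, and hence margin zero. If $u$ has type $T$ and precedes $v$ in the list of $i=i(T)$, then $M(u,v)\ge 2w_i-w(T)\ge0$. So the concatenation has cost zero.

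Now let $T$ be a type with no dictator.

*Case 1: every expert in $T$ has weight less than $w(T)/2$.* Start with singleton groups, and repeatedly merge two groups whose combined weight is less than $w(T)/2$. At least three groups remain at the end.

If exactly three remain, each is lighter than the other two together, and Lemma 7 applies with $T'=T$. Otherwise, since any two groups hold at least half the weight, there are exactly four groups and their weights are equal. Lemma 6 then applies with $T_1=T_2=T$.

*Case 2: some $i\in T$ has $w_i\ge w(T)/2$.* Since $i$ is not a dictator, some type $T'$ meets $T$ and omits $i$. Let $J=T\cap T'$. If $w(J)<w(T)/2$, Lemma 7 applies with $Q=J$. Otherwise $T=J\cup\{i\}$ and $w(J)=w_i$, and there are three possibilities.

- If $J=\{j\}$, then $j$ also holds half the weight and is not a dictator. So some type $T''$ has $T''\cap T=\{i\}$. Apply Lemma 6 with $Q_1=\{i\}$, $Q_2=J$, $T_1=T''$ and $T_2=T'$.
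- If $J$ consists of two experts of equal weight, apply Lemma 6 with $Q_1=\{i\}$, $Q_2=J$, $T_1=T$ and $T_2=T'$.
- Otherwise a lightest expert $j\in J$ has $w_j<w(J\setminus\{j\})$. Apply Lemma 7 with $Q=J\setminus\{j\}$, $E^+=\{j\}$ and $E^-=\emptyset$. $\square$

For two experts that may share instances, the theorem says that the problem is NP-complete unless an expert of largest weight is required to rank everything. In particular, it is hard for one complete list together with one heavier partial list.

For complete lists, the problem is NP-complete whenever no expert holds at least half of the weight. With three equal experts we have $e=0$ in Lemma 7, and its proof is unchanged if the blocks $s_j^-$ are made positive. Hence three complete lists are hard even when two of them are cyclic shifts of each other.

### 5.3 Experts with Ties

We now allow arbitrary functions $f_i:X\to\mathbb R\cup\{\perp\}$. For a set $E$ of experts, let $\mathcal T_E$ consist of the nonempty sets $T\cap E$ with $T\in\mathcal T$.

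**Theorem 9** *Suppose ties are allowed. If, for every $E$, every type of the pattern $\mathcal T_E$ has a dictator, then an order of cost zero exists and can be found in polynomial time. Otherwise the problem is NP-complete.*

**Proof:** If the condition fails for $E$, let each expert outside $E$ tie all the instances it ranks, and apply Theorem 8 to $\mathcal T_E$.

If the condition holds, we use induction on the number of experts. Partition $X$ among chosen dictators as in Theorem 8, and sort each part by its dictator's function. As before, only pairs tied by that dictator can have positive cost. Within a tie class the dictator contributes nothing, so the class can be ordered at no cost using the remaining experts. Instances that none of them rank may go anywhere in the class. $\square$

For example, suppose all experts rank everything and $w_1\ge\dots\ge w_N$. The condition then says that each weight is at least the sum of all later ones. Two experts always satisfy it. So for two search engines, tying the missing pages at the bottom gives an easy problem, while marking them with $\perp$ gives an NP-complete one.

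Cohen et al. showed that any number of experts with values in $\{0,1\}$ can be combined optimally in polynomial time. Two complete lists are also easy to combine. Mixing these two cases is hard.

**Corollary 10** *The ordering problem is NP-complete for two complete lists and one expert with values in $\{0,1\}$, all of equal weight.*

**Proof:** Take two lists as in Sec. 4, and give each member of $C$ mass $3\ell^2+1$. Append $B$ to $L_1$ and $A$ to $L_2$. Let the third expert assign $1$ to $A\cup B$ and $0$ to $C$. Every pair meeting $C$ keeps its original margin, so the argument of Lemma 6 applies. $\square$

## 6. Related Work

Cohen, Schapire and Singer (1999) classified the ordering problem by the number of values that an expert may use. With arbitrarily many experts, two values are easy and three are NP-complete. Zwicker (2018) studies thresholds of this kind for a wider family of aggregation rules. Our classification leaves the values unrestricted and fixes the panel.

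For complete, equally weighted lists, the problem is Kemeny aggregation, shown NP-hard by Bartholdi, Tovey and Trick (1989). Dwork, Kumar, Naor and Sivakumar (2001), who also considered partial lists for metasearch, proved hardness for every even number of complete lists from four on. An error in that proof was repaired by Biedl, Brandenburg and Deng (2009). Bachmeier et al. (2019) treated odd numbers from seven on.

The closest results to ours are those of Peters (2026) and Madarasi (2026), who independently proved hardness for three complete lists. Madarasi also classifies complete, unweighted profiles by the size of their pairwise majorities. Both reductions split every pair two to one, a property ours does not have. In both, a candidate representing a graph edge uses the three lists to mark the edge's two endpoints and their midpoint. With two lists a probe can mark only the two ends of an interval, and is affected by everything inside it. The nested heights of Lemma 2 are what overcome this restriction. We know of no earlier hardness result for two partial lists under this objective, and of no earlier classification by weights and overlap.

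Hardness with two inputs is known for different problems. Brandenburg, Gleißner and Hofmeier (2013) consider general partial orders and measure the distance to the nearest linear extension. Ando and Yokoi (2026) consider complete lists with matroid constraints on the output.

Several of our tools are borrowed. The use of heavy blocks to hold a truth assignment, with light candidates to test it, follows Conitzer (2006) and is also the plan of Peters and Madarasi. Deleting a sparse residue class of levels, as in Theorem 5, is an application of the shifting technique of Baker (1994).

## 7. Conclusions

We have determined the complexity of finding the best-agreeing order for every fixed panel of experts, with or without ties. In each tractable case the positive margins contain no cycle, so the SCC-Greedy-Order algorithm of Cohen et al. already returns an optimal order. Every panel that can produce a cycle at all gives an NP-complete problem, and two experts that may abstain are enough.

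For two equal experts we also determined, under ETH, the exponent of the running time up to a logarithmic factor. That lower bound is in terms of the number $\ell$ of unshared instances, and we have not proved a matching bound in terms of $n$. The algorithm also relies on the weights being equal. Finally, Corollary 10 leaves open the case of a single list combined with arbitrarily many two-valued experts.
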